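\documentclass[reqno]{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}

\title{Local Linear Programs for Discrete Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The known linear programs for an exact barycenter of $n$ discrete measures are of two kinds. Either their constraints have to be generated from the positions of the support points, or they couple all $n$ measures at once and have exponential size for all data.

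In this paper, we study how small a program can be if its constraints do not depend on the positions. First, we prove a local-to-global theorem for the plane: it is enough to couple $O(\log\log n)$ of the measures at a time, consistently on overlaps. The bound is independent of the supports, masses and weights, and it extends to continuous measures. If $r$ measures are coupled at a time, the error decays doubly exponentially in $r$, uniformly in $n$.

Second, we show that this behavior ends with the plane. In each fixed dimension $d\geq 3$, it is necessary and sufficient to couple $\Theta(\log n)$ measures. For measures with two support points, the smallest formulation with position-independent constraints has size $n^{\Theta(\log n)}$, compared to $n^{O(\log\log n)}$ in the plane. These lower bounds are unconditional.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Wasserstein barycenter is an average of several probability measures that respects the geometry of the underlying space. Such averages are used in statistics, image processing, economics and facility location \cite{ac-11,abm-16,coo-15}. For images and geographical data, the underlying space is the plane. An exact barycenter is encoded by a coupling of all the measures, which is an object of exponential size. We ask how many of the measures really have to be coupled at a time.

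\subsection{The Discrete Barycenter Problem}

Let $P_1,\dots,P_n$ be probability measures on $\R^d$ with finite supports $E_1,\dots,E_n$, and let $N=\sum_i|E_i|$. Let $\lambda_1,\dots,\lambda_n$ be positive weights that sum to one. The {\em Discrete Barycenter Problem} asks for a probability measure $\bar P$ minimizing
\[\varphi(P)=\sum_{i=1}^n\lambda_iW_2(P,P_i)^2,\]
where $W_2$ is the quadratic Wasserstein distance. We assume $n\geq4$, and logarithms are to base $2$.

The elements $x=(x_1,\dots,x_n)$ of $S^*=E_1\times\dots\times E_n$ are called {\em combinations}. A combination has the {\em weighted mean} $\bar x=\sum_i\lambda_ix_i$ and the cost
\begin{equation}\label{eq:cost}
c(x)=\sum_{i}\lambda_i\|x_i-\bar x\|^2=\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^2=\sum_i\lambda_i\|x_i\|^2-\|\bar x\|^2 .
\end{equation}
With one variable for each combination, one obtains the multi-marginal transport problem
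\begin{equation*}\label{LPgen}\tag{general}
\min\ \sum_{x\in S^*}c(x)w_x\quad\text{s.t.}\quad\sum_{x:\,x_i=a}w_x=P_i(a)\quad\forall i,\ \forall a\in E_i,\qquad w\geq0 .
\end{equation*}

\begin{proposition}[\cite{ac-11,abm-16}]
The optimal value of LP (\ref{LPgen}) is $\varphi(\bar P)$. If $w$ is optimal, then placing mass $w_x$ on $\bar x$ for each $x\in S^*$ gives a barycenter.
\end{proposition}

\subsection{Linear Programming for Discrete Barycenters}

Our starting point is the work of Borgwardt and Patterson \cite{bp-20}, from which we take the name of LP (\ref{LPgen}). They compare it to programs whose variables are indexed by the distinct weighted means. These programs are small for evenly weighted measures on a grid, but their constraints are found by a preprocessing of the support points, and they are exponential for data in general position. The constraints of LP (\ref{LPgen}) need no knowledge of the positions, but it always has $\prod_i|E_i|$ variables. This suggests the question of how far one can improve on LP (\ref{LPgen}) without looking at the positions.

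Later work has concentrated on algorithms that generate the relevant combinations as they run. Altschuler and Boix-Adser\`a proved that the problem is solvable in polynomial time in fixed dimension \cite{ab-21} and NP-hard in general \cite{ab-22}. Their algorithm uses the ellipsoid method with a separation oracle based on power diagrams. W\"arns\"ater, Ringh and Karlsson \cite{wrk-26} recently gave another polynomial algorithm, which solves a sequence of programs on changing supports. Neither algorithm is a single program with fixed constraints.

By (\ref{eq:cost}), the cost of a coupling depends only on its two-measure marginals. So it is natural to keep only the marginals on at most $r$ measures and to ask that they be consistent. This is the Sherali--Adams hierarchy \cite{sa-90} for our problem. Relaxations by low-order marginals have been used for other transport problems, for example in \cite{kt-25,ky-19}. For dense or low-rank quadratic problems, the standard analyses of such hierarchies use sampling or conditioning, and give errors that decay polynomially in $r$ \cite{brs-11,fk-07}. They do not give exactness. The relation between the hierarchy and arbitrary linear programs was established in \cite{clrs-16,kmr-17}, building on \cite{y-91}.

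\subsection{Contributions and Outline}

Table \ref{tab:sum} summarizes our results. They concern the structure and the size of exact formulations. We do not claim faster running times than those in \cite{ab-21,wrk-26}.

\begin{table}[t]
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Dimension & Measures coupled at a time & Smallest support-independent formulation \\ \hline
$d=1$ & $2$ & $O(n^2)$ \\ \hline
$d=2$ & $O(\log\log n)$ & $n^{O(\log\log n)}$ \\ \hline
fixed $d\geq3$ & $\Theta(\log n)$ & $n^{\Theta(\log n)}$ \\ \hline
\end{tabular}
\end{center}
\caption{Requirements for an exact barycenter. The middle column holds for supports of any size; the right column is for two support points per measure. The first row is classical, since the monotone coupling is optimal for all pairs at once.}\label{tab:sum}
\end{table}

In {\bf Section \ref{sec:local}}, we introduce LP (\ref{LPloc}), which couples $r$ measures at a time, and state our main theorem. In the plane, $r=O(\log\log n)$ makes the program exact, and a barycenter can be read off from any optimal solution. In higher dimension, the same holds for $r=O(\log n)$. We reduce these statements to a decomposition of certain nonnegative quadratic functions.

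{\bf Section \ref{sec:upper}} contains the proof of this decomposition. We locate the weighted mean of a combination on a sequence of scales, reading a bounded number of its entries per scale. There may be arbitrarily many scales, so each search remembers only the last few. The main work is to bound the cost of this forgetting, and it is here that the plane differs from higher dimensions.

In {\bf Section \ref{sec:lower}}, we prove matching lower bounds for $d\geq3$. A short counting argument treats LP (\ref{LPloc}). A lifting theorem from \cite{kmr-17} then extends the bound to all support-independent formulations.

Section \ref{sec:conc} lists the questions that remain open.

\section{Local Linear Programs}\label{sec:local}

\subsection{LP (\ref{LPloc}): Consistent Couplings of Few Measures}

Fix an {\em order} $r\geq2$. For each $I\subseteq\{1,\dots,n\}$ with $1\leq|I|\leq r$ and each $a\in E_I=\prod_{i\in I}E_i$, we introduce a variable $w^I_a$. The vector $w^I$ is a coupling of the measures in $I$, and these couplings have to agree on overlaps:
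\begin{equation*}\label{LPloc}\tag{local}
\begin{array}{crll}
\min&\multicolumn{3}{l}{\sum\limits_{i<j}\lambda_i\lambda_j\sum\limits_{a\in E_{\{i,j\}}}\|a_i-a_j\|^2\,w^{\{i,j\}}_a}\\
\text{s.t.}&\sum\limits_{a_j\in E_j}w^{I\cup\{j\}}_{(a,a_j)}&=w^I_a,\quad&\forall\, 1\leq|I|<r,\ \forall j\notin I,\ \forall a\in E_I,\\
&w^{\{i\}}_a&=P_i(a),\quad&\forall i,\ \forall a\in E_i,\\
&w&\geq0.&
\end{array}
\end{equation*}
There are at most $N^r$ variables. The constraint matrix has entries $0,\pm1$ and depends only on $r$ and the sizes $|E_i|$. The marginals of a feasible solution of LP (\ref{LPgen}) are feasible here with the same cost, so the optimal value is at most $\varphi(\bar P)$.

Let $\ell_2(n)=\log\log n$, and let $\ell_d(n)=\log n$ for $d\geq3$.

\begin{theorem}\label{thm:exact}
For each $d\geq2$ there is a constant $C_d$ such that, for $r\geq C_d\,\ell_d(n)$ and all discrete measures $P_1,\dots,P_n$ on $\R^d$ and all weights, LP (\ref{LPloc}) has optimal value $\varphi(\bar P)$. In any optimal solution, the $w^I$ with $|I|\leq r/2$ are the marginals of an optimal solution of LP (\ref{LPgen}).
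\end{theorem}

The barycenter is obtained by inspection, as we show in Section \ref{sec:recover}. List the pairs $(I,a)$ with $|I|+1\leq r/2$ and $w^I_a>0$ for which each $j\notin I$ has exactly one $a_j$ with $w^{I\cup\{j\}}_{(a,a_j)}>0$. Each such pair determines a combination of mass $w^I_a$, and every combination of positive mass occurs in this list.

For an approximate value, the order can be chosen independently of $n$.

\begin{theorem}\label{thm:approx}
Let $d=2$, $D=\sum_i\lambda_i\diam E_i$ and $0<\varepsilon\leq\frac14$. For $r\geq C\log\log(1/\varepsilon)$, where $C$ is an absolute constant, the optimal value of LP (\ref{LPloc}) is at least $\varphi(\bar P)-\varepsilon D^2$.
\end{theorem}

Because the order in Theorem \ref{thm:exact} does not depend on the supports, discreteness is not needed for the statement about the value.

\begin{corollary}
Let $P_1,\dots,P_n$ be probability measures on $\R^d$ with finite second moments, and let $r\geq C_d\,\ell_d(n)$. Then $\varphi(\bar P)$ is the minimum of $\sum_{i<j}\lambda_i\lambda_j\int\|x_i-x_j\|^2\,dw^{\{i,j\}}$ over all consistent families of couplings $(w^I)_{|I|\leq r}$.
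\end{corollary}

\begin{proof}
The value $\varphi(\bar P)$ is the minimum of $\int c$ over all couplings of $P_1,\dots,P_n$ \cite{ac-11}, so it is attained by a consistent family. Given any consistent family, push it forward under finitely valued maps that converge to the identity in $L^2(P_i)$. Theorem \ref{thm:exact} applies to the images, and both their cost and their barycenter value converge.\eoproof
\end{proof}

\subsection{Certificates of Exactness}

Let $\cC_r$ be the set of sums of nonnegative functions on $S^*$, each of which depends on at most $r$ coordinates. It is a finitely generated, and hence closed, convex cone. For a combination $x$ we write $X=\sum_ix_i$. A {\em slack function} is a nonnegative function on $S^*$ of the form
\[f(x)=\sum_{i=1}^np_i(x_i)-\tfrac12\|X\|^2,\qquad p_i:E_i\to\R .\]

\begin{proposition}\label{prop:main}
For fixed $d\geq 2$, every slack function $f$ lies in $\cC_r$ for some $r=O(\ell_d(n))$. If $d=2$ and $f\geq\varepsilon(\sum_i\diam E_i)^2$ with $0<\varepsilon\leq\frac14$, then $r=O(\log\log(1/\varepsilon))$ suffices.
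\end{proposition}

This implies the claims about optimal values. Let $(u_i)$ be an optimal dual solution of LP (\ref{LPgen}). By (\ref{eq:cost}),
\begin{equation}\label{eq:slack}
f(x)=\tfrac12\Big(c(x)-\sum_iu_i(x_i)\Big)
\end{equation}
is a slack function in the variables $\lambda_ix_i$. By consistency, a feasible solution $w$ of LP (\ref{LPloc}) defines a linear functional $\langle\cdot\rangle_w$ on the span of $\cC_r$, which integrates a function of $x_I$ against $w^I$. This functional is nonnegative on $\cC_r$, and the objective value of $w$ is $\varphi(\bar P)+2\langle f\rangle_w$. Applying Proposition \ref{prop:main} to $f$ gives the first claim of Theorem \ref{thm:exact}. Applying it to $f+\varepsilon D^2/2$ gives Theorem \ref{thm:approx}.

\section{Upper Bounds on the Order}\label{sec:upper}

We now prove Proposition \ref{prop:main}. For each $y\in\R^d$, the function $f(x)+\frac12\|y-X\|^2$ lies in $\cC_1$. So we would be done if $X$ could be found by reading a few coordinates of $x$. This is not possible. Instead, we approach $X$ scale by scale, and show that the mistakes made on the way are paid for by $f$ itself.

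The proof has two integer parameters. The {\em window length} $J\geq5$ will depend only on $d$, and the {\em memory} $K\geq1$ determines the order. The letter $C$ denotes positive constants that depend only on $d$, and not on $J$ or $K$. We write $u\preceq v$ if $v-u\in\cC_r$ for an $r$ that is at most $K$ times a constant depending on $d$ and $J$. We use two rules, nested only a bounded number of times.

\begin{itemize}
\item[(R1)] Relations $u\preceq v$ can be added, averaged, and multiplied by functions $\succeq0$. The indicator of an event that is decided by reading $O(K)$ coordinates, possibly adaptively, is $\succeq0$.
\item[(R2)] A nonnegative sum of univariate functions lies in $\cC_1$, as one sees by subtracting the minimum of each summand. So $u\leq v$ implies $u\preceq v$ whenever $v-u$ becomes a sum of univariate functions after $O(K)$ coordinates have been read and fixed.
\end{itemize}

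As the cones are closed, we may add a small constant to $f$. Until Section \ref{sec:recover}, we assume $\min f>0$.

\subsection{Convex Potentials}

Define
\begin{equation}\label{eq:g}
\psi_i(y)=\max_{a\in E_i}\big(a\cdot y-p_i(a)\big),\qquad g(y)=\tfrac12\|y\|^2-\sum_i\psi_i(y)=\min_{x\in S^*}\big(f(x)+\tfrac12\|y-X\|^2\big).
\end{equation}
We replace $p_i$ by the convex conjugate $\psi_i^*$, which is finite on $\operatorname{conv}E_i$. This lowers $f$ by an element of $\cC_1$, so it suffices to treat the new $f$. For $a\in\operatorname{conv}E_i$, let
\[h_i(y,a)=p_i(a)+\psi_i(y)-a\cdot y.\]
Then $h_i\geq0$, with equality if and only if $a\in\partial\psi_i(y)$. For all $x\in\prod_i\operatorname{conv}E_i$ we have
\begin{equation}\label{eq:H}
H(y,x):=g(y)+\sum_ih_i(y,x_i)=f(x)+\tfrac12\|y-X\|^2 .
\end{equation}
In particular, $f(x)=H(X,x)\geq0$ for all these $x$. For $Z\subseteq\R^d$, let $\partial_iZ=\bigcup_{z\in Z}\partial\psi_i(z)$ and $\tau_i(Z,a)=\dist(a,\partial_iZ)$. Balls $B(y,R)$ are closed.

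\begin{lemma}\label{lem:convex}
There is a constant $C_0=C_0(d)$ such that the following hold.
\begin{itemize}
\item[(a)] If $g(y)\leq R^2$, then $\sum_i\diam\partial_iB(y,R)\leq C_0R$. If also $x_i\in\partial_iB(y,R)$ for all $i$, then $H(y,x)\leq C_0R^2$ and $\|X-y\|\leq C_0R$.
\item[(b)] If $R<R'$, then $(R'-R)\,\tau_i(B(z,R'),a)\leq\min_{B(z,R)}h_i(\cdot,a)-\min_{B(z,R')}h_i(\cdot,a)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $\sigma_i\in\partial\psi_i(y)$. By (\ref{eq:H}), $\|\sum_i\sigma_i-y\|\leq\sqrt2R$. If $x_i\in\partial\psi_i(z)$ with $z\in B(y,R)$, then
\[h_i(y,x_i)=h_i(z,x_i)-h_i(z,\sigma_i)+(z-y)\cdot(x_i-\sigma_i)\leq R\|x_i-\sigma_i\|.\]
Let $\Delta=\sum_i\|x_i-\sigma_i\|$. Choosing a coordinate axis and a sign, we find a set $I$ with $\|\sum_{i\in I}(x_i-\sigma_i)\|\geq\Delta/(2d)$. Apply (\ref{eq:H}) to the tuple that equals $x$ on $I$ and $\sigma$ elsewhere. This gives $\Delta/(2d)\leq\sqrt2R+\sqrt{2R^2+2R\Delta}$, so $\Delta\leq CR$. All three bounds follow.

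(b) Let $z'$ minimize $h_i(\cdot,a)$ over $B(z,R')$. There is a subgradient $v\in\partial\psi_i(z')-a$ such that either $v=0$, or $\|z'-z\|=R'$ and $v$ is a positive multiple of $z-z'$. So $h_i(\cdot,a)\geq h_i(z',a)+(R'-R)\|v\|$ on $B(z,R)$, and $\|v\|\geq\tau_i(B(z,R'),a)$.\eoproof
\end{proof}

\subsection{Locating a Weighted Mean}\label{sec:locate}

We search in a hierarchy of nets, a standard device in proximity search \cite{kl-04}. Fix a sufficiently large $b=b(d)$. For each {\em level} $s\in\mathbb Z$, let
\[\rho_s=b^s,\qquad L_s=\{y:g(y)\leq\rho_s^2\}.\]
The set $L_s$ is compact. Fix a maximal $\rho_s$-separated subset $N_s\subseteq L_s$ and a linear order on it. A {\em node} is a pair $Q=(s,y)$ with $y\in N_s$. We write $\rho_Q=\rho_s$, and distances to a node refer to its center $y$.

A {\em probe} of level $s$ with {\em base} $y$ is a pair $\pi=(y,y')\in N_s\times N_s$ with $\rho_{s+1}\leq\|y-y'\|\leq\rho_{s+7}$. Its purpose is to distinguish the two regions
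\[\In(\pi)=B(y,3\rho_s),\qquad\Out(\pi)=\bigcup_{\theta\geq1}B\big(y+\theta(y'-y),\,8\theta\rho_s\big).\]
Let $\gamma_i(\pi)=\dist(\partial_i\In(\pi),\partial_i\Out(\pi))$. Note that $\gamma_i(\pi)\leq\diam\partial_i\{y,y'\}\leq C\rho_s$.

\begin{lemma}\label{lem:sep}
Each probe of level $s$ satisfies $\sum_i\gamma_i(\pi)\geq2\rho_s$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_s$, $\ell=\|y'-y\|$ and $k_i=\psi_i(y)-2\psi_i(\frac{y+y'}2)+\psi_i(y')$. By (\ref{eq:g}), $\sum_ik_i\geq\ell^2/4-2\rho^2$. Let $\omega_i=\diam\partial_iB(y,2\ell)$, so that $\sum_i\omega_i\leq2C_0\ell$. After subtracting a linear function, which changes neither $k_i$ nor $\gamma_i(\pi)$, the function $\psi_i$ is $\omega_i$-Lipschitz on $B(y,2\ell)$.

Let $a\in\partial\psi_i(z)$ with $z\in\In(\pi)$, and let $a'\in\partial\psi_i(y+\theta v)$ with $\theta\geq1$ and $\|v-(y'-y)\|\leq8\rho$. By convexity,
\[(a'-a)\cdot v\geq2\big(\psi_i(y+v)-\psi_i(y+\tfrac v2)\big)-2\big(\psi_i(z+\tfrac v2)-\psi_i(z)\big)\geq2k_i-44\rho\,\omega_i .\]
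As $\|v\|\leq2\ell$, we get $\sum_i\gamma_i(\pi)\geq\ell/4-2\rho^2/\ell-44C_0\rho$. This is at least $2\rho$ because $\ell\geq b\rho$.\eoproof
\end{proof}

Each probe $\pi$ of level $s$ independently draws one index $i(\pi)$ from $\{i:\gamma_i(\pi)\geq\rho_s/n\}$, with probability proportional to $\gamma_i(\pi)$. By Lemma \ref{lem:sep}, index $i$ has probability at most $\gamma_i(\pi)/\rho_s$. Probabilities and expectations over these draws are functions of $x$.

We call $\pi$ {\em $i$-consistent} at $x$ if $\tau_i(\In(\pi),x_i)\leq\gamma_i(\pi)/4$. The probe {\em passes} if it is $i(\pi)$-consistent, and {\em fails} otherwise. It {\em errs on} a nonempty set $Z$ if it fails although $Z\subseteq\In(\pi)$, or passes although $Z\subseteq\Out(\pi)$. In both cases, $\tau_i(Z,x_i)\geq\gamma_i(\pi)/4$ for $i=i(\pi)$. Hence
\begin{equation}\label{eq:err}
\Pr[\pi\text{ errs on }Z]\ \preceq\ \frac4{\rho_s}\sum_i\min\{\gamma_i(\pi),\tau_i(Z,x_i)\}.
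\end{equation}
An $i$-consistent probe has $\tau_i(\Out(\pi),x_i)\geq\frac34\gamma_i(\pi)$. Therefore
\begin{equation}\label{eq:growth}
\pi,\tilde\pi\text{ are $i$-consistent and }\In(\tilde\pi)\subseteq\Out(\pi)\quad\Longrightarrow\quad\gamma_i(\tilde\pi)\geq3\gamma_i(\pi).
\end{equation}

A node $(s,y)$ is {\em accepted} if all probes of level $s$ with base $y$ pass. It is {\em selected} if it is accepted and no earlier node of level $s$ within distance $\rho_{s+3}$ is accepted. The {\em successor} of a node $(s,y)$ is a selected node of level $s-1$ within distance $3\rho_{s+1}$ of $y$, if there is one. Selected nodes of level $s$ are more than $\rho_{s+3}$ apart. So the successor is unique, and two selected nodes cannot have the same successor. For fixed draws, each of these notions depends on at most $C$ coordinates of $x$.

\begin{lemma}\label{lem:correct}
Let $z\in L_s$ and $\emptyset\neq Z\subseteq B(z,\rho_s)$. Suppose that no probe of level $s$ with base in $B(z,\rho_{s+6})$ errs on $Z$. Then all accepted nodes of level $s$ in $B(z,\rho_{s+6})$ lie in $B(z,2\rho_{s+1})$, and one of them is selected.
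\end{lemma}

\begin{proof}
Choose $y'\in N_s$ within distance $\rho_s$ of $z$. Then $Z\subseteq B(y',2\rho_s)$, so $(s,y')$ is accepted. If $y\in N_s$ and $2\rho_{s+1}<\|y-z\|\leq\rho_{s+6}$, then $\pi=(y,y')$ is a probe with $Z\subseteq\Out(\pi)$, so it fails. It follows that the first accepted node in $B(z,2\rho_{s+1})$ is selected.\eoproof
\end{proof}

The {\em path} of a node $Q=(s,y)$ is the sequence $Q_0=Q,Q_1,Q_2,\dots$ of iterated successors. It depends only on probes of levels below $s$. Terms indexed by a node that does not exist are zero.

Let $B_Q=B(y,\rho_{s+2})$. These balls are nested along a path. Let $x_i^Q$ be a fixed nearest point to $x_i$ in $\partial_iB_Q$, and let $\omega_i(Q)=\diam\partial_iB(y,\rho_{s+20})$. We define
\[F_Q=f(x^Q),\qquad e_Q=\rho_s\sum_i\min\{\omega_i(Q),\|x_i-x_i^Q\|\},\qquad c_Q=e_Q+\rho_s^2\,\one[Q\text{ has no successor}].\]
Thus $F_Q$ is a truncation of $f$ to the scale and location of $Q$, and the {\em charge} $c_Q$ measures how much $x$ disagrees with $Q$. By Lemma \ref{lem:convex}(a),
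\begin{equation}\label{eq:bounded}
\pm F_Q\preceq C\rho_Q^2,\qquad0\preceq e_Q\preceq c_Q\preceq C\rho_Q^2 .
\end{equation}
For the first bound, write $F_Q=H(y,x^Q)-\frac12\|(\sum_i\sigma_i-y)+\sum_i(x_i^Q-\sigma_i)\|^2$ with $\sigma_i\in\partial\psi_i(y)$. After expanding, each term has at most two variables, and the maximum absolute values of the terms add up to at most $C\rho_Q^2$.

The extreme levels are simple. Low levels have no nodes, because $\min g>0$. At high levels, $L_s\subseteq B(0,2\rho_s)$. So there are no probes, exactly one node is selected, and it is the successor of all nodes one level higher. Further, $x^Q=x$ at high levels, since each point of $E_i$ is a subgradient of the polyhedral function $\psi_i$ somewhere. Thus $F_Q=f$ and $c_Q=0$ at all high levels.

\subsection{One Window of Levels}

We show that the decrease of $F_Q$ over $J$ steps of a path pays for the charges on the way, up to losses at the two ends. Fix a node $Q=(s,y)$ and let
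\[A_Q=\E\sum_{k=1}^{J-4}c_{Q_k}.\]
It is essential that the constants below do not depend on $J$.

\begin{lemma}\label{lem:gain}
\begin{itemize}
\item[(a)] For each $z\in\R^d$, we have $A_Q\preceq C\big(H(z,x^Q)+e_Q\big)$.
\item[(b)] For each node $Q'$ of level $s-J$ with $B_{Q'}\subseteq B_Q$, we have $A_Q\preceq C\big(\sum_i\min_{B_{Q'}}h_i(\cdot,x_i^Q)+e_Q\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\|z-y\|>\rho_{s+3}$, then $H(z,x^Q)\geq\rho_s^2$ by (\ref{eq:H}) and Lemma \ref{lem:convex}(a). As $A_Q\preceq C\rho_s^2$, claim (a) follows from (R2). So let $\|z-y\|\leq\rho_{s+3}$. For $t<s$, let $\beta_t$ be $\one[z\notin L_t]$ plus the number of probes of level $t$ with base in $B(z,\rho_{t+6})$ that err on $B(z,\rho_t)$. Let
\[\theta_t=\sum_i\min\{\omega_i(Q),\tau_i(B(z,\rho_t),x_i)\}.\]
These probes have $\gamma_i(\pi)\leq\omega_i(Q)$, so (\ref{eq:err}) gives $\E\beta_t\preceq C\theta_t/\rho_t+\one[z\notin L_t]$.

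Let $k\geq1$ and $t=s-k$. Suppose that $Q_k$ exists and $\beta_{t-1}=\dots=\beta_{s-1}=0$. Applying Lemma \ref{lem:correct} to $Q_1,\dots,Q_k$ in turn shows that $Q_k$ is within distance $2\rho_{t+1}$ of $z$. So $B(z,\rho_t)\subseteq B_{Q_k}$, and $Q_k$ has a successor by Lemma \ref{lem:correct} at level $t-1$. Since $\omega_i(Q_k)\leq\omega_i(Q)$, we get $c_{Q_k}\leq\rho_t\theta_t$. With (\ref{eq:bounded}) and (R2), we conclude that in all cases
\[c_{Q_k}\preceq\rho_t\theta_t+C\rho_t^2\sum_{t'=t-1}^{s-1}\beta_{t'} .\]
Take expectations and sum over $k$. As $\theta_t\preceq\sum_i\tau_i(B(z,\rho_t),x_i^Q)+e_Q/\rho_s$, we obtain
\[A_Q\preceq Ce_Q+C\sum_{t=s-J+3}^{s-1}\Big(\rho_t\sum_i\tau_i(B(z,\rho_t),x_i^Q)+\rho_t^2\,\one[g(z)>\rho_t^2]\Big).\]
By Lemma \ref{lem:convex}(b), the terms of index $i$ add up to at most $2\min_{B(z,\rho_{s-J+2})}h_i(\cdot,x_i^Q)$. The remaining terms add up to at most $2g(z)$, and they vanish if $z\in L_{s-J}$. This proves (a). Taking for $z$ the center of $Q'$ proves (b).\eoproof
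\end{proof}

Next, we need a sampling estimate of the kind that is familiar from dense problems \cite{fk-07}.

\begin{lemma}\label{lem:sample}
Let $u_i=u_i(x_i)\in\R^d$, $U=\sum_iu_i$ and $\sum_i\max\|u_i\|\leq M$. For each $m\geq1$ there is a random vector $V$, each realization of which is a function of at most $m$ coordinates, with $\frac12\E\|V-U\|^2\preceq\frac Mm\sum_i\|u_i\|$.
\end{lemma}

\begin{proof}
Let $M_i=\max\|u_i\|$; we may assume that not all $M_i$ vanish. Draw $m$ independent indices with probabilities $\nu_i=M_i/\sum_jM_j$, and let $V$ be the average of the corresponding $u_i/\nu_i$. Then $m\,\E\|V-U\|^2=\sum_i\|u_i\|^2/\nu_i-\sum_{i,j}u_i\cdot u_j$. Now use $\|u_i\|^2/\nu_i\leq M\|u_i\|$ and $-u_i\cdot u_j\leq\|u_i\|M_j$ term by term.\eoproof
\end{proof}

\begin{lemma}\label{lem:window}
We have $\ F_Q-\E F_{Q_J}\ \succeq\ A_Q/C-e_Q-C\,\E\sum_{k=0}^Jb^{k-J}c_{Q_k}$.
\end{lemma}

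\begin{proof}
The function $A_Q$ does not depend on the draws. So by (R1), we may fix the draws and one possible course of the first $J$ steps of the path, and prove the corresponding relation without the expectations. Let $\rho=\rho_{s-J}$ and $x'=x^Q$. We apply Lemma \ref{lem:sample} with $M=C_0\rho_{s+2}$ and $m=\lceil M^2/\rho^2\rceil$, which depends only on $d$ and $J$. Below, $\E_V$ is the expectation over $V$.

{\em Case 1: the path ends at $Q_k$ with $k<J$.} Choose $\sigma_i\in\partial\psi_i(y)$ and let $u_i=x_i'-\sigma_i$. We apply Lemma \ref{lem:gain}(a) for each value of the coordinates read by $V$. By (\ref{eq:H}),
\[F_Q=\E_VH\Big(\sum_i\sigma_i+V,\,x'\Big)-\tfrac12\E_V\|V-U\|^2\succeq A_Q/C-e_Q-\rho^2 .\]
As $Q_k$ has no successor, its charge contains the term $\rho_{s-k}^2$, and $\rho^2\leq b^{k-J}\rho_{s-k}^2$.

{\em Case 2: $Q_J$ exists.} Let $y''$ be its center, $x''=x^{Q_J}$, $u_i=x_i'-x_i''$ and $\Delta=\sum_i\|u_i\|$. The distance between $x_i^{Q_{k-1}}$ and $x_i^{Q_k}$ is at most $2\|x_i-x_i^{Q_k}\|$, and also at most $\omega_i(Q_k)$. So $\rho\Delta\preceq2\sum_{k=1}^Jb^{k-J}e_{Q_k}$, and it suffices to prove
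\begin{equation}\label{eq:goal}
f(x')-f(x'')\succeq A_Q/C-e_Q-C\rho\Delta .
\end{equation}

Choose $z_i=z_i(x_i)\in B_{Q_J}$ with $x_i''\in\partial\psi_i(z_i)$, and let $q=\sum_ih_i(z_i,x_i')$. Then
\[f(x')-f(x'')=q+\sum_i(z_i-X'')\cdot u_i-\tfrac12\|U\|^2 .\]
By Lemma \ref{lem:convex}(a), there is a $C_1=C_1(d)$ with $\|z_i-X''\|\leq C_1\rho$, $\|y''-X''\|\leq C_1\rho$ and $0\leq f(x'')\leq C_1\rho^2$. Let
\[G=q+(2C_1+2)\rho\Delta-\tfrac12\|U\|^2 .\]
Once $x_i$ is fixed, $(z_i-X'')\cdot u_i$ is a sum of univariate functions. So (R2) gives
\begin{equation}\label{eq:G}
f(x')-f(x'')\succeq G-(3C_1+2)\rho\Delta .
\end{equation}
In the other direction, $G\geq f(x')-f(x'')+(C_1+2)\rho\Delta$ pointwise. Thus $f(x')\leq G+C_1\rho^2$ everywhere, and $G\geq2\rho^2$ where $\Delta\geq\rho$. Where $\Delta<\rho$, the definition gives $G\geq q\geq0$.

For $v\in\R^d$, the function $G_v=G+\frac12\|v-U\|^2$ is a sum of univariate functions. We claim that $A_Q\preceq C(G_v+e_Q)$.

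If $\|v\|\geq2\rho$, then at each $x$ we have $\Delta\geq\rho$ or $\|v-U\|\geq\rho$, so $G_v\geq\rho^2/2$. Therefore
\[H(y''+v,x')\leq f(x')+\|v-U\|^2+C_1^2\rho^2\leq CG_v ,\]
and the claim follows from Lemma \ref{lem:gain}(a) and (R2).

If $\|v\|<2\rho$, then $q\leq4G_v$. This is clear where $\Delta<\rho$, and elsewhere it follows from $q\leq G+\|v-U\|^2+4\rho^2$ and $G\geq2\rho^2$. Now the claim follows from Lemma \ref{lem:gain}(b) and (R2).

We conclude that $G=\E_VG_V-\frac12\E_V\|V-U\|^2\succeq A_Q/C-e_Q-\rho\Delta$. With (\ref{eq:G}), this proves (\ref{eq:goal}).\eoproof
\end{proof}

\subsection{Paths with Bounded Memory}\label{sec:memory}

Summing Lemma \ref{lem:window} along the path of a high node would give a certificate whose order grows with the number of levels. To avoid this, we start new paths at every level. A path must not start far away from $X$, so we add a bounded number of long-range probes to each node.

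Fix a finite $b^{-3}$-dense set of unit vectors $e$, and the cones $\Gamma=\{v\neq0:\|v/\|v\|-e\|\leq b^{-3}\}$ with these axes. A point $z$ is a {\em target} of the node $P=(s,y)$ if
\[\|z-y\|\geq\rho_{s+6}\qquad\text{and}\qquad g(z)\leq b^{-6}\|z-y\|^2 .\]
If $y+\Gamma$ contains a target, choose a nearest one $z$, let $\ell=\|z-y\|$, and define $t$ by $\rho_{t+2}\leq\ell<\rho_{t+3}$. Then $t\geq s+4$ and $y,z\in L_t$. Choose $\hat y,\hat z\in N_t$ within distance $\rho_t$ of $y$ and $z$, respectively. The probe $\pi=(\hat y,\hat z)$ of level $t$ is the {\em $\Gamma$-guard} of $P$. It satisfies
\begin{equation}\label{eq:guard}
B\big(z',\,4\rho_t\|z'-y\|/\ell\big)\subseteq\Out(\pi)\qquad\text{for all }z'\in y+\Gamma\text{ with }\|z'-y\|\geq\ell .
\end{equation}
Indeed, for $\theta=\|z'-y\|/\ell$, the point $y+\theta(z-y)$ is within distance $2\theta\rho_t$ of both $z'$ and $\hat y+\theta(\hat z-\hat y)$. The radius in (\ref{eq:guard}) is at least $4\rho_t$ and at least $b^{-3}\|z'-y\|$.

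A node is {\em anchored} if it is selected and all its guards pass. Let $\alpha_P$ be the indicator of this event. For fixed draws, it depends on at most $C$ coordinates. We define the {\em mass} and the {\em defect} of a node by
\[\mu_Q=\sum_P\alpha_P\,\one[P_K=Q],\qquad\delta_P=\alpha_P-\sum_{P'}\alpha_{P'}\,\one[P'_1=P]\in\{-1,0,1\}.\]
Here $P_K$ is the $K$-th node on the path of $P$; the measures play no role in this section. The mass satisfies $\mu_Q\succeq0$ and depends only on probes at the level of $Q$ and above. So it is independent of the path of $Q$. At high levels, the masses sum to one and the defects vanish.

Let $r=O(K)$ be large enough for all relations $\preceq$ in this section. Fix a linear functional $\langle\cdot\rangle$ on $\R^{S^*}$ that is nonnegative on $\cC_r$. For random functions, the bracket includes the expectation. By the separation theorem, it remains to show $\langle f\rangle\geq0$. We do so by comparing the total charge and the total defect,
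\[W=\sum_Q\langle\mu_Qc_Q\rangle\geq0,\qquad\Psi=\sum_P\rho_P^2\,\langle|\delta_P|\rangle\geq0 .\]
Both sums have finitely many nonzero terms.

Mass is conserved along paths up to the defects $K$ levels higher. More precisely, let $Y_Q$ be functions with $\pm Y_Q\preceq M\rho_Q^2$, and let $k\leq J$. Then
\begin{equation}\label{eq:transfer}
\sum_s\Big|\sum_{Q\text{ of level }s}\langle\mu_QY_{Q_k}\rangle-\sum_{Q\text{ of level }s-k}\langle\mu_QY_Q\rangle\Big|\leq2Mb^{-2K}\Psi .
\end{equation}
To see this, note that the difference for a given $s$ telescopes to
\[-\sum_{j=0}^{k-1}\ \sum_{P\text{ of level }s-k+K+j}\langle\delta_PY_{P_{K+j}}\rangle,\]
and that $|\langle\delta_PY_{P_{K+j}}\rangle|\leq Mb^{-2(K+j)}\rho_P^2\langle|\delta_P|\rangle$ by (R1).

Now multiply Lemma \ref{lem:window} by $\E\mu_Q$, apply the functional, and sum over all nodes up to a sufficiently high level. We use the independence of $\mu_Q$ and the path of $Q$, and then (\ref{eq:transfer}) for $Y_Q=F_Q$ and $Y_Q=c_Q$. The left side telescopes, and each of the top $J$ levels contributes $\langle f\rangle$. This gives
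\[J\langle f\rangle\geq\Big(\frac{J-4}{C}-C\Big)W-CJb^{-2K}\Psi .\]
We fix $J=J(d)$ so that the factor of $W$ is at least one, and obtain
\begin{equation}\label{eq:main}
J\langle f\rangle\geq W-CJb^{-2K}\Psi .
\end{equation}

\subsection{Counting Anchored Nodes}\label{sec:count}

It remains to bound $\Psi$ by $W$. Let
\[\kappa=\log n\quad\text{if }d=2,\qquad\kappa=n^{C}\quad\text{if }d\geq3,\]
with a sufficiently large $C$. Under the second hypothesis of Proposition \ref{prop:main}, let $\kappa=\log(1/\varepsilon)$ instead.

Fix a node $Q=(u,z)$. Let $\cN$ be the set of nodes of level at most $u+5$ in $B(z,2\rho_{u+8})$, and let $\cN_{\rm far}$ consist of those at distance more than $\rho_{u+7}$ from $z$. Let $\alpha'_P\geq\alpha_P$ be the indicator that all guards of $P$ of level at most $u+4$ pass. Every probe in this subsection has both of its points in $B(z,\rho_{u+20})$, so it satisfies $\gamma_i(\pi)\leq\omega_i(Q)$.

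\begin{lemma}\label{lem:count}
We have
\[\text{(a)}\quad\E\sum_{P\in\cN}\rho_P^2\alpha'_P\preceq C\kappa\rho_u^2,\qquad\qquad\text{(b)}\quad\E\sum_{P\in\cN_{\rm far}}\rho_P^2\alpha_P\preceq C\kappa\,e_Q .\]
\end{lemma}

\begin{proof}
We begin with a reduction for (b). Let $P=(s,y)\in\cN_{\rm far}$. If $\|y-z\|\geq\rho_{s+6}$, then $z$ is a target of $P$. So for any cone with $z\in y+\Gamma$, the node $P$ has a $\Gamma$-guard $\pi$ of level at most $u+6$, and $B_Q\subseteq\Out(\pi)$ by (\ref{eq:guard}). If $P$ is anchored, this guard errs on $B_Q$.

If $\|y-z\|<\rho_{s+6}$, then $s\geq u+2$ and $\|y-z\|>2\rho_{s+1}$. By Lemma \ref{lem:correct}, $P$ can be anchored only if a probe of level $s$ with base in $B(z,\rho_{s+6})$ errs on $B_Q$.

At most $C$ nodes of $\cN$ have level $s\geq u+2$. By (\ref{eq:err}), their contribution to (b) is $\preceq Ce_Q$. So in (b) we may assume $s\leq u+1$, and then the first alternative holds.

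\medskip\noindent{\bf The plane.} Fix a cone $\Gamma$ with axis $e$. An {\em $s$-strip} is a strip of width $\rho_s$ parallel to $e$.

We first pass from nodes to their guards. Suppose that two nodes $(s,y)$ and $(s,\tilde y)$ lie in one $s$-strip at distance at least $\rho_{s+6}$, with $\tilde y$ further in direction $e$. Then $\tilde y\in y+\Gamma$ is a target of $(s,y)$. So $(s,y)$ has a $\Gamma$-guard, and its level $t$ satisfies $\rho_{t+2}\leq\|\tilde y-y\|$. This has two consequences.
\begin{itemize}
\item The nodes with a given $\Gamma$-guard of level $t$ lie in a ball of radius $\rho_t$. So each $s$-strip contains at most $C$ of those of level $s$, and there are at most $C\rho_t/\rho_s$ of level $s$. The sum of $\rho_P^2$ over all of them is at most $C\rho_t^2$.
\item Consider the nodes of $\cN$ of level $s$ without a $\Gamma$-guard of level at most $u+4$. Two of them in one $s$-strip have distance less than $\rho_{s+6}$ or at least $\rho_{u+7}$. So again each strip contains at most $C$ of them. The sum of $\rho_P^2$ over these nodes, for all $s$, is at most $C\rho_u^2$.
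\end{itemize}

Next, we count passing guards. For $t\leq u+6$, let $\Pi_t$ be a set of probes of level $t$, each of which is the $\Gamma$-guard of a node in $\cN$. Let $v_i=v_i(x_i)\geq 0$ be an upper bound on $\gamma_i(\pi)$ for all $i$-consistent probes in these sets. We claim that
\begin{equation}\label{eq:strips}
\sum_t\sum_{\pi\in\Pi_t}\rho_t^2\Pr[\pi\text{ passes}]\preceq C\kappa\rho_u\sum_iv_i .
\end{equation}
Suppose that the bases of $\pi,\tilde\pi\in\Pi_t$ lie in one $t$-strip, and that the base of $\tilde\pi$ is at least $\rho_{t+4}$ further in direction $e$. Then $\In(\tilde\pi)\subseteq\Out(\pi)$ by (\ref{eq:guard}). Cut the strip into pieces of length $\rho_{t+4}$. Each piece contains the bases of at most $C$ probes. By (\ref{eq:growth}), the values $\gamma_i(\pi)$ of $i$-consistent probes grow by a factor of at least $3$ between non-adjacent pieces. So their sum over the strip is at most $C$ times their maximum, and thus at most $C\min\{v_i,\rho_t\}$.

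The bases are covered by $C\rho_u/\rho_t$ strips. Index $i$ is drawn with probability at most $\gamma_i(\pi)/\rho_t$, and only if $\gamma_i(\pi)\geq\rho_t/n$. So its contribution to the left side of (\ref{eq:strips}), which is a function of $x_i$ alone, is at most
\[C\rho_u\sum_{t:\ \rho_t\leq nv_i}\min\{v_i,\rho_t\}\leq C\rho_uv_i\log n .\]
If $f\geq\varepsilon D^2$ with $D=\sum_i\diam E_i$, then (\ref{eq:g}) shows that probes of level $t$ exist only for $\sqrt\varepsilon D\leq\rho_t\leq D$. Only $C\log(1/\varepsilon)$ levels contribute, which gives the bound $C\rho_uv_i\log(1/\varepsilon)$. This proves (\ref{eq:strips}).

For (a), take any one cone, let $\Pi_t$ consist of the $\Gamma$-guards of level $t\leq u+4$ of the nodes in $\cN$, and let $v_i=\omega_i(Q)$. For (b), treat the cones one at a time, and let $\Pi_t$ consist of the $\Gamma$-guards found at the start of the proof. They satisfy $B_Q\subseteq\Out(\pi)$, so we can take $v_i=2\min\{\omega_i(Q),\|x_i-x_i^Q\|\}$. In both cases, the two consequences above and (\ref{eq:strips}) give the claim.

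\medskip\noindent{\bf Higher dimension.} Fix the draws and a level $s\leq u+5$. Give each node of $\cN$ of level $s$ a label with one entry for each cone. The entry is $(t,i(\pi),\lfloor\log\gamma_{i(\pi)}(\pi)\rfloor)$ if the node has a $\Gamma$-guard $\pi$ of level $t\leq u+4$, and it is empty otherwise. Since $\rho_t/n\leq\gamma_{i(\pi)}(\pi)\leq C\rho_t$, there are at most $(n(u+7-s))^C$ labels.

Let $P=(s,y)$ and $\tilde P=(s,\tilde y)$ have the same label, with $\alpha'_P=\alpha'_{\tilde P}=1$. Suppose that $\rho_{s+6}\leq\|y-\tilde y\|<\rho_{u+7}$, and choose $\Gamma$ with $\tilde y\in y+\Gamma$. As $\tilde y$ is a target, $P$ has a $\Gamma$-guard $\pi$ of level $t\leq u+4$. The $\Gamma$-guard $\tilde\pi$ of $\tilde P$ has the same level and index, and $\In(\tilde\pi)\subseteq B(\tilde y,4\rho_t)\subseteq\Out(\pi)$. Now (\ref{eq:growth}) contradicts the equality of the labels.

So the sum of $\alpha'_P$ over one label is at most $C$. It depends on at most $C$ coordinates, namely those named in the label. Hence
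\[\sum_{P\in\cN\text{ of level }s}\alpha'_P\preceq(n(u+7-s))^C .\]
Multiplying by $\rho_s^2$ and summing over $s$ gives (a). In (b), an anchored node has a guard that errs on $B_Q$, and the index of this guard has $\gamma_i(\pi)\geq\rho_s/n$. So $\rho_s\alpha_P\preceq4n\,\alpha'_Pe_Q/\rho_u$ by (R2). Multiplying by $\rho_s$ and summing over $P$ and $s$ gives (b).\eoproof
\end{proof}

\begin{lemma}\label{lem:defect}
We have $\Psi\leq C\kappa\,(W+b^{-2K}\Psi)$.
\end{lemma}

\begin{proof}
To each node $P=(s,y)$ we attach at most $C$ events, each with a {\em height} of at least $s+3$:
\begin{itemize}
\item the event that $P$ is not the successor of a selected node, with height $s+3$;
\item for each guard $\pi$ of a node of level $s\pm1$ in $B(y,3\rho_{s+2})$, the event that $\pi$ fails, with the level of $\pi$ as its height.
\end{itemize}
If $\delta_P=1$, then $P$ is anchored and one of its events occurs. If $\delta_P=-1$, then $P$ is the successor of an anchored node $P'$ and a guard of $P$ fails, which is an event of $P'$. Therefore
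\begin{equation}\label{eq:events}
\sum_P\rho_P^2|\delta_P|\preceq C\sum_P\ \sum_{\mathcal E\text{ attached to }P}\rho_P^2\,\alpha_P\,\one[\mathcal E].
\end{equation}
For a node $Q=(u,z)$, let $Y_Q$ be the expectation of the part of the double sum in which $\mathcal E$ has height at most $u+7$ and $P$ lies in $B(z,\rho_{u+7})$. By Lemma \ref{lem:count}(a), $0\preceq Y_Q\preceq C\kappa\rho_u^2$. At high levels, $Y_Q$ contains all nonzero terms.

Let $Q^+$ be a node of level $u+1$ within distance $3\rho_{u+2}$ of $Q$. We claim that
\begin{equation}\label{eq:step}
Y_{Q^+}-Y_Q\preceq C\kappa\,e_Q .
\end{equation}
All terms of $Y_{Q^+}$ have $P\in\cN$, and those with $P\in\cN_{\rm far}$ are covered by Lemma \ref{lem:count}(b). Any other term that is missing from $Y_Q$ has height exactly $u+8$, and its node $P$ lies in $B(z,\rho_{u+7})$.

Let $\beta$ be the number of probes of levels $u+5,\dots,u+8$ with base in $B(z,\rho_{u+14})$ that err on $B_Q$. For each of these remaining terms, $\alpha_P\one[\mathcal E]=1$ implies $\beta\geq1$. Indeed, if $\mathcal E$ is the failure of a guard $\pi$, then the base of $\pi$ is within distance $\rho_{u+8}+4\rho_{u+7}$ of $z$, so $B_Q\subseteq\In(\pi)$. If $\mathcal E$ is of the first type, then $P$ has level $u+5$. If $\beta=0$, Lemma \ref{lem:correct} places $P$ within distance $2\rho_{u+6}$ of $z$, and a selected node of level $u+6$ within distance $2\rho_{u+7}$ of $z$. Then $P$ is the successor of that node, contrary to $\mathcal E$.

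So the remaining terms add up to $\preceq C\,\E[\beta\sum_{P\in\cN}\rho_P^2\alpha'_P]$. The two factors involve probes of different levels, so they are independent. By (\ref{eq:err}), $\E\beta\preceq Ce_Q/\rho_u^2$. Now Lemma \ref{lem:count}(a) gives (\ref{eq:step}).

Including the case that a node has no successor, we obtain $Y_Q-Y_{Q_1}\preceq C\kappa(c_Q+c_{Q_1})$ for all $Q$. Multiply by $\mu_Q$, sum over all nodes up to a high level, and apply (\ref{eq:transfer}) with $k=1$ to both sides. The left side telescopes to the value of the double sum in (\ref{eq:events}), up to an error of $C\kappa b^{-2K}\Psi$. The right side is at most $C\kappa(W+b^{-2K}\Psi)$.\eoproof
\end{proof}

Finally, let $K\geq1$ be minimal with $b^{2K}\geq C'\kappa$, for a sufficiently large $C'=C'(d)$. Lemma \ref{lem:defect} gives $\Psi\leq2C\kappa W$, and then (\ref{eq:main}) gives $\langle f\rangle\geq0$. So $f\in\cC_r$ with $r=O(K)=O(\log\kappa)$. This completes the proof of Proposition \ref{prop:main}, and with it the proofs of Theorem \ref{thm:approx} and of the first claim of Theorem \ref{thm:exact}.

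\subsection{Recovering a Barycenter}\label{sec:recover}

We turn to the second claim of Theorem \ref{thm:exact}. Let $r_0\geq2$ be the order from Proposition \ref{prop:main}, let $r\geq2(r_0+C)$, and let $w$ be optimal for LP (\ref{LPloc}). Let $f$ be the slack function (\ref{eq:slack}), with the weights absorbed into the support points, and let $\cT=\{x\in S^*:f(x)=0\}$. We know that $\langle f\rangle_w=0$.

Let $|I|\leq r-r_0$, and let $f_I(a)$ be the minimum of $f$ subject to $x_I=a$. The restriction of $f-f_I(a)$ to $x_I=a$ is a slack function. So Proposition \ref{prop:main} gives $0=\langle f\rangle_w\geq\sum_aw^I_af_I(a)$, and $w^I$ is supported on restrictions of elements of $\cT$. Thus
\begin{equation}\label{eq:vanish}
\langle v\rangle_w=0\quad\text{if $v$ vanishes on $\cT$ and depends on at most $r-r_0$ coordinates.}
\end{equation}

Construct the nodes, probes and guards for $f$ as before, and fix any draws. Let $x\in\cT$. By (\ref{eq:H}), $g(X)=0$ and $x_i\in\partial\psi_i(X)$ for all $i$. So no probe errs on $\{X\}$. By Lemma \ref{lem:correct}, each level $s$ has exactly one selected node in $B(X,\rho_{s+6})$, and it lies in $B(X,2\rho_{s+1})$. Its guards have $X\in\In(\pi)$, so it is anchored. For nodes outside $B(X,\rho_{s+6})$, the point $X$ is a target, so one of their guards fails by (\ref{eq:guard}). Hence each level has exactly one anchored node, and these nodes form a path.

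It follows that $\delta_P$ and $\alpha_P\one[P\text{ has no successor}]$ vanish on $\cT$. The sums $\sum_P\alpha_P$ over two consecutive levels differ by a signed sum of such functions, each of which depends on at most $C$ coordinates. At high levels, the sum is one. So if $v$ depends on at most $r/2$ coordinates, (\ref{eq:vanish}) gives
\[\langle v\rangle_w=\sum_{P\text{ of level }s}\langle\alpha_Pv\rangle_w\qquad\text{for every }s .\]

By Lemma \ref{lem:convex}(a) with $R\to0$, each $\partial\psi_i(X)$ is a single point for $x\in\cT$. So distinct elements of $\cT$ have distinct sums $X$, and on a sufficiently low level they have distinct anchored nodes $P(x)$. Let $w_x=\langle\alpha_{P(x)}\rangle_w\geq0$. Using (\ref{eq:vanish}) once more, we get
\[\langle v\rangle_w=\sum_{x\in\cT}w_x\,v(x).\]
So $(w_x)$ has the marginals $w^I$ for $|I|\leq r/2$. It is feasible for LP (\ref{LPgen}), and it is optimal by complementary slackness. This proves Theorem \ref{thm:exact}.

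Moreover, each $x\in\cT$ is determined within $\cT$ by the at most $C$ coordinates on which $\alpha_{P(x)}$ depends. This justifies the procedure described after the theorem.

\section{Lower Bounds on Model Sizes}\label{sec:lower}

For $d\geq3$, we obtained only a polynomial bound on the number of anchored nodes. We now show that the resulting logarithmic order cannot be avoided, neither by a better analysis nor by a different formulation.

\subsection{A Function of Logarithmic Order}

Let $d\geq3$. Choose $v_0,\dots,v_d\in\R^d$ with $\|v_k\|^2=d$ and $v_k\cdot v_l=-1$ for $k\neq l$. Consider binary variables $x_{kj}$ for $0\leq k\leq d$ and $1\leq j\leq L$. Let $t_k=\sum_jx_{kj}$, and let $\iota_k$ be the number of pairs $j<j'$ with $x_{kj}=0$ and $x_{kj'}=1$. Define
\[f_L(x)=\Big(\sum_kt_k-L\Big)^2+2(d+1)\sum_k\iota_k\ \geq0 .\]
We have $t_k^2+2\iota_k=\sum_j(2j-1)x_{kj}$ and $\|\sum_kt_kv_k\|^2=(d+1)\sum_kt_k^2-(\sum_kt_k)^2$. So $f_L$ is an affine function minus $\|\sum_{k,j}x_{kj}v_k\|^2$. In this section, $\E$ is the average over the binary cube.

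\begin{lemma}\label{lem:hard}
If $f_L+\frac1{2d}\in\cC_r$, then $r\geq(d-2)\log L-C$.
\end{lemma}

\begin{proof}
The points with $\iota_0=\dots=\iota_d=0$ correspond to the vectors $t\in\{0,\dots,L\}^{d+1}$. Let $T_0$ and $T_1$ be the sets of these points with $\sum_kt_k=L$ and $\sum_kt_k=L+1$, respectively. Then $f_L=0$ on $T_0$ and $f_L=1$ on $T_1$, and
\[|T_1|=\binom{L+d+1}{d}-(d+1)\geq\binom{L+d}{d}=|T_0|\geq L^d/d!\,.\]

Consider a subcube obtained by fixing at most $r$ variables. The vectors $t$ that it contains form a box. Each point of $T_1$ in this box, except possibly the least corner, has a lower neighbor in the box. This neighbor lies in $T_0$ and has at most $d+1$ upper neighbors. As the subcube has density at least $2^{-r}$, its indicator $u$ satisfies
\[\sum_{x\in T_1}u(x)\leq(d+1)\sum_{x\in T_0}u(x)+2^r\,\E u .\]
These indicators generate $\cC_r$, so the inequality holds for $u=f_L+\frac1{2d}$. This gives $|T_0|/2\leq2^r\,\E u\leq2^rCL^2$.\eoproof
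\end{proof}

\subsection{Support-Independent Formulations}

We now consider evenly weighted measures with two support points each, labeled $0$ and $1$. A {\em support-independent formulation} is a polyhedron $\Pi$, depending only on $n$ and $d$, with the following properties. Its coordinates include the $w^I_a$ with $|I|\leq2$, and there may be any number of further coordinates. On $\Pi$, each $w^{\{i\}}$ is a probability vector. For each $x\in\{0,1\}^n$, it contains a point $w(x)$ with $w^I_a=\one[x_I=a]$ for $|I|\leq2$.

The {\em size} of $\Pi$ is its number of inequalities. We call $\Pi$ {\em exact} if, for all support points in $\R^d$ and all masses, minimizing the objective of LP (\ref{LPloc}) over the points of $\Pi$ with $w^{\{i\}}=P_i$ for all $i$ gives $\varphi(\bar P)$. LPs (\ref{LPgen}) and (\ref{LPloc}) are of this form. By Theorem \ref{thm:exact}, there are exact formulations of size $n^{O(\ell_d(n))}$.

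We use the following lifting theorem. For $f\geq0$, let $\deg_+(f)$ be the least $r$ with $f\in\cC_r$.

\begin{proposition}[{Kothari, Meka and Raghavendra \cite[Theorem 1.7]{kmr-17}}]\label{prop:kmr}
There are absolute constants $c_1,c_2>0$ and functions $\chi:\{0,1\}^k\times\{0,1\}^k\to\{0,1\}$, one for each $k$, with the following property. Let $f:\{0,1\}^m\to\R_{\geq0}$ with $\E f=1$, and let $k\geq c_2\log m$. Then the matrix with entries $f(\chi(\xi_1,\eta_1),\dots,\chi(\xi_m,\eta_m))$, indexed by $\xi,\eta\in(\{0,1\}^k)^m$, has nonnegative rank at least $2^{c_1k(\deg_+(f+1/m)-8\deg f)}$.
\end{proposition}

\begin{theorem}\label{thm:lower}
Let $d\geq3$, and consider $n$ evenly weighted measures on $\R^d$ with two support points each.
\begin{itemize}
\item[(a)] If LP (\ref{LPloc}) is exact for all such data, then its order is at least $(d-2)\log n-C$.
\item[(b)] For $n\geq n_0(d)$, every exact support-independent formulation has size at least $n^{c_3(d-2)\log n}$, where $c_3>0$ is an absolute constant.
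\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the set of nonnegative functions on $\{0,1\}^n$ that are an affine function minus $\|\sum_ix_iu_i\|^2$, for some $u_i\in\R^d$. Let $\Pi$ be exact and $f\in\mathcal F$. For the supports $\{0,nu_i\}$, equation (\ref{eq:cost}) shows that $f=c+A$ with $A$ affine. Let $\hat f(w)$ be the objective of LP (\ref{LPloc}) plus $A(w^{\{1\}}_1,\dots,w^{\{n\}}_1)$. Then $\hat f(w(x))=f(x)$.

Suppose first that all $u_i\neq0$. At a point of $\Pi$ with positive masses, exactness shows that $\hat f$ is at least the integral of $f$ against an optimal coupling, so $\hat f\geq0$. Such points are dense in $\Pi$, so $\hat f\geq0$ on $\Pi$. If some $u_i$ vanish, perturb them, add a small constant to keep $f$ nonnegative, and pass to the limit.

By Farkas' lemma, $\hat f$ equals on $\Pi$ a nonnegative constant plus a nonnegative combination of the slacks of the inequalities of $\Pi$. We evaluate this identity at the points $w(x)$.

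(a) For LP (\ref{LPloc}), the slacks are the variables $w^I_a$, so $f\in\cC_r$. Apply this to $f_L$ with $L=\lfloor n/(d+1)\rfloor$ and use Lemma \ref{lem:hard}.

(b) As in \cite{y-91}, the identity shows that the matrix $(f(x))_{x\in\{0,1\}^n,\,f\in\mathcal F}$ has nonnegative rank at most the size of $\Pi$ plus one. Let $m$ be maximal such that $m2^k\leq n$ for $k=\lceil c_2\log m\rceil$. Then $\log m\geq c_4\log n$ for an absolute $c_4>0$.

Let $L=\lfloor m^{1/3}\rfloor$, and view $f=f_L/\E f_L$ as a function of $m$ variables. For large $n$ we have $\E f_L\leq CL^2\leq m/(2d)$. So Lemma \ref{lem:hard} gives
\[\deg_+(f+1/m)\geq\tfrac13(d-2)\log m-C .\]
Index $m2^k$ of the $n$ coordinates by the pairs $(i,\zeta)\in\{1,\dots,m\}\times\{0,1\}^k$. To $\xi$ we assign a point with $x_{(i,\zeta)}=\chi(\xi_i,\zeta)$. To $\eta$ we assign the function $x\mapsto f(x_{(1,\eta_1)},\dots,x_{(m,\eta_m)})$, which lies in $\mathcal F$. These rows and columns form the matrix of Proposition \ref{prop:kmr}. As $\deg f=2$, the claim follows.\eoproof
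\end{proof}

For $d=3$, the vectors $v_0,\dots,v_3$ can be chosen along the four space diagonals of a cube. Translating a support changes the cost only by an affine function of $x$. So for $n=4L$, the bound in (a) already holds for evenly weighted measures on the grid $\{0,1\}^3$.

\section{Concluding Remarks}\label{sec:conc}

We have shown that an exact barycenter in fixed dimension is determined by consistent couplings of few measures, regardless of the supports. In the plane, $O(\log\log n)$ measures at a time suffice. In each higher dimension, the right number is $\Theta(\log n)$, and for two-point measures LP (\ref{LPloc}) is a smallest support-independent formulation up to a constant factor in the exponent. In particular, for $d\geq3$, a polynomial-size relaxation with the natural objective must use the positions of the support points in its constraints, as the grid programs of \cite{bp-20} do.

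Some questions remain. We have no growing lower bound in the plane: the count in Lemma \ref{lem:hard} compares $L^d$ with $L^2$ and gives nothing for $d=2$. It is open whether a constant order is exact there. The only dependence on $n$ in our planar proof is the sum over levels in (\ref{eq:strips}). Further, our constants are large and grow quickly with $d$, while the lower bound is linear in $d$. It would be interesting to know whether order $O(d\log n)$ always suffices, and to test computationally how often orders three or four are already exact for planar data.

\end{document}
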